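# Strongly Convex Stochastic Composite Optimization in an Arbitrary Norm: Dimension-Free Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-stage accelerated stochastic approximation (AC-SA) method of Ghadimi and Lan is optimal for strongly convex stochastic composite optimization in the Euclidean norm. In other norms it requires a quadratically growing prox-function, and its complexity contains a factor $1/\nu$ that can be as large as the dimension. We remove this requirement and replace $1/\nu$ by $\min\{1/\nu,\ L/\mu+M/\sqrt{\mu\epsilon}\}$. The resulting oracle complexity is bounded independently of the norm, the feasible set and the dimension. We also prove that the new bound is optimal in the worst case over norms, apart from a factor $\ln^2(L/\mu)$ on the noise term in one regime. In particular, the best error achievable in every norm for Lipschitz strongly convex problems is of exact order $N^{-2/3}$ after $N$ oracle calls. For smooth deterministic problems, the corresponding complexity is of exact order $(L/\mu)\log(1/\epsilon)$.

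**Keywords:** stochastic approximation, strong convexity, non-Euclidean geometry, oracle complexity, lower bounds, large deviation

## 1 Introduction

Let $X$ be a closed convex set, with more than one point, in a finite-dimensional space $\mathcal E$ with an arbitrary norm $\|\cdot\|$. We study the stochastic composite optimization (SCO) problem

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\}.\tag{1.1}$$

Here $\mathcal X:X\to\mathbb R$ is a known closed convex function. The function $f$ has subgradients $f'(x)$ such that, for given $L,M\ge0$ and $\mu>0$,

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|,\qquad\forall x,y\in X.\tag{1.2}$$

When queried at $x\in X$, a stochastic oracle draws a fresh sample $\xi$ and returns unbiased estimates $F(x,\xi)$ and $G(x,\xi)$ of $f(x)$ and $f'(x)$. We always assume A1 below. Assumption A2 is needed only for large-deviation bounds.

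**A1:** $\mathbb E\|G(x,\xi)-f'(x)\|_*^2\le\sigma^2$ for all $x\in X$.

**A2:** $\mathbb E\exp\{\|G(x,\xi)-f'(x)\|_*^2/\sigma^2\}\le e$ for all $x\in X$.

A random point $\bar x\in X$ is an *$\epsilon$-solution* if $\mathbb E[\Psi(\bar x)-\Psi^*]\le\epsilon$. It is an *$(\epsilon,\Lambda)$-solution* if $\mathrm{Prob}\{\Psi(\bar x)-\Psi^*>\epsilon\}\le\Lambda$. We are given $p_0\in X$ and a bound $\mathcal V_0\ge\Psi(p_0)-\Psi^*$. For $\epsilon\in(0,\mathcal V_0)$, write

$$\kappa:=\frac L\mu,\qquad m:=\frac{M^2}{\mu\epsilon},\qquad s:=\frac{\sigma^2}{\mu\epsilon},\qquad\bar k:=\Big\lceil\log\frac{\mathcal V_0}\epsilon\Big\rceil.$$

In high-dimensional Euclidean spaces, the classical lower bound on the number of calls needed for an $\epsilon$-solution is of order $\sqrt\kappa\,\bar k+m+s$ [13, 14].

Ghadimi and Lan [6] assume that one has a differentiable function $\omega$ whose Bregman distance $V$ satisfies

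$$\frac\nu2\|x-z\|^2\le V(x,z)\le\frac12\|x-z\|^2,\qquad\forall x,z\in X.\tag{1.3}$$

Their main result [6, Proposition 7] is that the multi-stage AC-SA method finds an $\epsilon$-solution with

$$\mathcal O(1)\Big\{\Big(1+\sqrt{\frac\kappa\nu}\Big)\bar k+\frac{m+s}\nu\Big\}\tag{1.4}$$

calls. Under A2, their shrinking variant finds an $(\epsilon,\Lambda)$-solution at an additional cost of order $(s/\nu)\ln^2(\bar k/\Lambda)$ [6, Proposition 9].

Bound (1.4) agrees with the Euclidean lower bound only when $\nu$ is treated as a constant. For the $\ell_q$ norm on $\mathbb R^d$ with $2\le q\le\infty$ and a set $X$ with nonempty interior, every choice of $\omega$ has $1/\nu\ge d^{1-2/q}$.

Other methods for general norms have a similar factor. Juditsky and Nesterov [11] recenter a fixed distance-generating function at each stage; see also [9] for accelerated stochastic methods and [4] for the choice of this function. Recentering is very effective for $\ell_1$, but the factor $d^{1-2/q}$ remains for $q>2$. The factor can be avoided when strong convexity is measured relative to a known function or is carried by a known term of the objective [3, 5], but (1.2) provides neither. On the side of lower bounds, Guzmán and Nemirovski [7] show that geometry limits acceleration for convex problems. They do not treat the class (1.2), in which a single function must satisfy both inequalities in the same norm.

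This paper makes two contributions. First, we improve (1.4) to $\mathcal O(\mathcal T(\epsilon))$, where

$$\mathcal T(\epsilon):=\Big(1+\min\Big\{\kappa,\sqrt{\frac\kappa\nu}\Big\}\Big)\bar k+\Omega\,(m+s),\qquad\Omega:=\min\Big\{\frac1\nu,\ \kappa+\sqrt m\Big\}.\tag{1.5}$$

The value $\nu=0$ is allowed and means that (1.3) is not assumed. The bound is never larger than (1.4), and it stays bounded as $\nu\to0$. Under A2, confidence $1-\Lambda$ costs an additional $\mathcal O(s\ln(2/\Lambda))$ calls when $s\ge1$, with no geometric factor. Linear dependence on $\ln(1/\Lambda)$ was known for Euclidean stochastic gradient descent [8].

Second, we show that (1.5) is the correct worst-case complexity, even for randomized methods. The deterministic terms are matched up to absolute constants. So is the noise term, except in one regime where a factor $\ln^2\kappa$ remains open. Two consequences follow:

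- The optimal rate for Lipschitz strongly convex problems over all norms is $N^{-2/3}$, rather than the Euclidean $N^{-1}$.
- The unaccelerated complexity $\kappa\log(1/\epsilon)$, familiar from steepest descent, cannot be improved in general norms.

To our knowledge, both (1.5) and these lower bounds are new. All results count oracle calls. We make no claim that the auxiliary problems are cheap to solve for every norm and feasible set.

Section 2 presents the algorithms and proves (1.5). Section 3 proves the lower bounds.

**Notation**

- $\|\cdot\|_*$ is the dual norm, $|\cdot|_q$ is the $\ell_q$ norm, and $\log$ has base 2.
- $x^*$ is the minimizer of (1.1). By (1.2), $\Psi(x)-\Psi^*\ge\mu\|x-x^*\|^2/2$ on $X$.
- $\mathcal O(\cdot)$ and $\gtrsim$ hide absolute constants only. All oracles and selections are Borel measurable.

## 2 Dimension-free algorithms for strongly convex SCO

We first replace (1.3) by a weaker condition that can always be met. We then restart an accelerated method under this condition.

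### 2.1 Prox-functions with linear-quadratic growth

A *prox-family of type $(A,B)$* assigns to each $p\in X$ a continuous function $\omega_p:X\to\mathbb R$ that is strongly convex with modulus 1 and satisfies

$$0\le\omega_p(x)\le\frac A2\|x-p\|^2+B\|x-p\|,\qquad\forall x\in X.\tag{2.1}$$

Under (1.3), the functions $V(p,\cdot)/\nu$ form a family of type $(1/\nu,0)$. Translates of one quadratically growing function, as in [11], also form a family with $B=0$. In this section $1/\nu$ may be the constant $A$ of any family with $B=0$.

Such families cannot avoid the dimension. Take the $\ell_q$ norm with $q\ge2$, an interior point $p$, a small $t>0$ and a vector $\varsigma$ of independent random signs. Applying strong convexity one coordinate at a time gives $\mathbb E\,\omega_p(p+t\varsigma)\ge dt^2/2$. If $B=0$, this forces $A\ge d^{1-2/q}$. Allowing $B>0$ removes the obstruction.

**Lemma 1.** *If some function satisfies (1.2), then there is a prox-family of type $(L/\mu,M/\mu)$ that depends only on $X$, $\|\cdot\|$, $L$, $M$ and $\mu$.*

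*Proof.* These data determine the set of pairs $(f,f')$ satisfying (1.2), and this set is nonempty. Fix any member $(f_0,f_0')$, which need not be related to the objective, and put

$$\omega_p(x):=\mu^{-1}\big[f_0(x)-f_0(p)-\langle f_0'(p),x-p\rangle\big].$$

The two inequalities in (1.2) give continuity and (2.1). The first one, applied at an intermediate point of a segment, gives strong convexity with modulus 1. ∎

The choice in Lemma 1 uses no oracle calls. The principle that a well-conditioned function constrains the geometry of its space is known; see [2] and [11, Section 1]. For $M=0$ it simply supplies a function satisfying (1.3) with $\nu=1/\kappa$. For $M>0$ it gives no such bound on $\nu$. It does bound $\omega_p$ at distance $r$ from $p$ by $(\kappa+2M/(\mu r))\,r^2/2$, and a restarted method only needs distances $r\gtrsim\sqrt{\epsilon/\mu}$.

Since $\omega_p$ may be nondifferentiable, we use the dual-averaging form of the accelerated method (cf. [16, 18]).

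**The basic procedure**

Input: a closed convex set $Y\subseteq X$, a point $p\in Y$, a prox-family, a positive number $\beta\ge4L$ and an iteration count $N$.

0) Set $x_0=x_0^{ag}=p$.

1) For $t=1,\dots,N$, with $\alpha_t=2/(t+1)$, compute

$$\begin{aligned}x_t^{md}&=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_{t-1},\qquad G_t=G(x_t^{md},\xi_t),\\ x_t&=\arg\min_{x\in Y}\Big\{\beta\omega_p(x)+\sum_{i=1}^ti\,[\langle G_i,x\rangle+\mathcal X(x)]\Big\},\\ x_t^{ag}&=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_t.\end{aligned}$$

2) Return $x_N^{ag}$.

**Lemma 2.** *Let $\delta_t:=G_t-f'(x_t^{md})$ and $\Theta_t:=t(t+1)/2$. For every $x\in Y$ and $1\le n\le N$,*

$$\Theta_n[\Psi(x_n^{ag})-\Psi(x)]+\frac\beta2\|x-x_n\|^2\le\beta\omega_p(x)+\frac2\beta\sum_{t=1}^nt^2(M^2+\|\delta_t\|_*^2)+\sum_{t=1}^nt\langle\delta_t,x-x_{t-1}\rangle.\tag{2.2}$$

*Proof.* Put $d_t=\|x_t-x_{t-1}\|$ and

$$l_t(x)=f(x_t^{md})+\langle f'(x_t^{md}),x-x_t^{md}\rangle+\mathcal X(x)\le\Psi(x).$$

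We have $x_t^{ag}-x_t^{md}=\alpha_t(x_t-x_{t-1})$, $\Theta_t\alpha_t=t$ and $\Theta_t\alpha_t^2\le2$. Hence (1.2) and the convexity of $l_t$ give

$$\Theta_t\Psi(x_t^{ag})\le\Theta_{t-1}\Psi(x_{t-1}^{ag})+t\,l_t(x_t)+Ld_t^2+tMd_t.$$

The point $x_t$ minimizes over $Y$ the $\beta$-strongly convex function

$$\psi_t(x):=\beta\omega_p(x)+\sum_{i=1}^ti\,[l_i(x)+\langle\delta_i,x-x_{i-1}\rangle].$$

By (2.1), this also holds for $t=0$, with $\psi_0(x_0)=0$. Therefore

$$\psi_t(x_t)\ge\psi_{t-1}(x_{t-1})+\frac\beta2d_t^2+t\,l_t(x_t)-t\|\delta_t\|_*d_t.$$

Since $\beta\ge4L$, the quantity $\Theta_t\Psi(x_t^{ag})-\psi_t(x_t)$ increases at step $t$ by at most

$$t(M+\|\delta_t\|_*)d_t-\frac\beta4d_t^2\le\frac{2t^2}\beta(M^2+\|\delta_t\|_*^2).$$

Sum over $t$, and use $\psi_n(x_n)+\frac\beta2\|x-x_n\|^2\le\psi_n(x)$ together with $l_t\le\Psi$. ∎

### 2.2 The multi-stage algorithm and its shrinking variant

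As in [6], each stage halves a bound on the optimality gap. Here the geometric constant also changes with the stage. Put $\mathcal V_k=2^{-k}\mathcal V_0$ and

$$m_k=\frac{M^2}{\mu\mathcal V_k},\quad s_k=\frac{\sigma^2}{\mu\mathcal V_k},\quad\Omega_k=\min\Big\{\frac1\nu,\kappa+\sqrt{m_k}\Big\},\quad r_k=2\sqrt{\frac{\mathcal V_k}\mu},\quad W_k=\frac{2\Omega_k\mathcal V_k}\mu.$$

Stage $k$ uses the family of type $(1/\nu,0)$ if $\Omega_k=1/\nu$, and the family of Lemma 1 otherwise. In both cases,

$$\tfrac A2r_k^2+Br_k=W_k.\tag{2.3}$$

**The multi-stage algorithm**

For $k=1,\dots,\bar k$:

1) In the *plain* version, set $Y_k=X$ and $\lambda_k=0$. In the *shrinking* version, set $Y_k=\{x\in X:\|x-p_{k-1}\|\le r_k\}$ and $\lambda_k=\ln(2/\Lambda)+\bar k-k+1$.

2) Set

$$N_k=\Big\lceil\max\big\{8\sqrt{\kappa\Omega_k},\ 1152\,\Omega_k(m_k+s_k),\ 34\sqrt{\Omega_ks_k\lambda_k},\ 4096\,s_k\lambda_k\big\}\Big\rceil,$$

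$$Q_k^2=M^2+\sigma^2\Big(1+\frac{\lambda_k}{N_k}\Big),\qquad\beta_k=4L+\frac{Q_kN_k^{3/2}}{\sqrt{W_k}}.$$

3) Let $p_k$ be the output of the basic procedure with $Y_k$, $p_{k-1}$, $\beta_k$ and $N_k$.

**Theorem 3.** *The following statements hold for every norm and every $\nu\in[0,1]$.*

*a) Under A1, the plain version returns an $\epsilon$-solution after $\mathcal O(\mathcal T(\epsilon))$ oracle calls.*

*b) Under A2, for $\Lambda\in(0,1)$, the shrinking version returns an $(\epsilon,\Lambda)$-solution after*

$$\mathcal O\Big(\mathcal T(\epsilon)+s\ln\frac2\Lambda+\sqrt{\Omega s\ln\frac2\Lambda}\Big)\tag{2.4}$$

*oracle calls.*

*Proof.* Since $Q_k\le\sqrt{M^2+\sigma^2}+\sigma\sqrt{\lambda_k/N_k}$, we have

$$\begin{aligned}&\frac{8LW_k}{N_k^2}+6Q_k\sqrt{\frac{W_k}{N_k}}+8r_k\sigma\sqrt{\frac{\lambda_k}{N_k}}\\&\quad\le\mathcal V_k\Bigg[\frac{16\kappa\Omega_k}{N_k^2}+6\sqrt{\frac{2\Omega_k(m_k+s_k)}{N_k}}+\frac{6\sqrt{2\Omega_ks_k\lambda_k}}{N_k}+16\sqrt{\frac{s_k\lambda_k}{N_k}}\Bigg]\le\mathcal V_k,\end{aligned}\tag{2.5}$$

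because each term in the bracket is at most $1/4$.

For a), suppose that $\mathbb E[\Psi(p_{k-1})-\Psi^*]\le\mathcal V_{k-1}$. Then $\mathbb E\|p_{k-1}-x^*\|^2\le r_k^2$. By (2.1), (2.3) and Jensen's inequality, $\mathbb E\,\omega_{p_{k-1}}(x^*)\le W_k$.

Apply (2.2) with $x=x^*$. Induction on $n$ shows that $\|x^*-x_n\|$ is square integrable and that the last sum in (2.2) has mean zero. Thus

$$\mathbb E[\Psi(p_k)-\Psi^*]\le\frac2{N_k^2}\Big(\beta_kW_k+\frac{2N_k^3Q_k^2}{\beta_k}\Big)\le\frac{8LW_k}{N_k^2}+6Q_k\sqrt{\frac{W_k}{N_k}}\le\mathcal V_k.$$

By induction on $k$, the point $p_{\bar k}$ is an $\epsilon$-solution.

For b), condition on a history with $\Psi(p_{k-1})-\Psi^*\le\mathcal V_{k-1}$. Then $x^*\in Y_k$ and $\omega_{p_{k-1}}(x^*)\le W_k$. Moreover, $\|x^*-x_t\|\le2r_k$ throughout the stage. Iterating A2 gives $\mathbb E\exp\{\sum_t\|\delta_t\|_*^2/\sigma^2\}\le e^{N_k}$, so

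$$\mathrm{Prob}\Big\{\sum_t\|\delta_t\|_*^2>\sigma^2(N_k+\lambda_k)\Big\}\le e^{-\lambda_k}.$$

We also use the following inequality [12, Lemma 2]. If martingale differences $\zeta_1,\dots,\zeta_N$ satisfy $\mathbb E[\exp(\zeta_t^2/c^2)\mid\text{past}]\le e$, then $\mathrm{Prob}\{\sum_t\zeta_t>uc\sqrt N\}\le e^{-u^2/3}$ for all $u\ge0$. Taking $c=2N_kr_k\sigma$ and $u=2\sqrt{\lambda_k}$ yields

$$\mathrm{Prob}\Big\{\sum_tt\langle\delta_t,x^*-x_{t-1}\rangle>4r_k\sigma N_k^{3/2}\sqrt{\lambda_k}\Big\}\le e^{-\lambda_k}.$$

Outside these two events, (2.2) bounds $\Psi(p_k)-\Psi^*$ by the left side of (2.5). The probability that some stage fails is therefore at most $2\sum_ke^{-\lambda_k}\le\Lambda$.

It remains to count the calls. With $j=\bar k-k$, we have $m_k\le2^{1-j}m$, $s_k\le2^{1-j}s$ and $\Omega_k\le\sqrt2\,\Omega$. Hence

$$\sum_k\Omega_k(m_k+s_k)=\mathcal O(\Omega(m+s)).$$

In the shrinking version $\lambda_k=\ln(2/\Lambda)+j+1$, so the terms containing $\lambda_k$ sum to at most a constant times the last two terms of (2.4).

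If $1/\nu\le\kappa$, then $\sum_k\sqrt{\kappa\Omega_k}\le\bar k\sqrt{\kappa/\nu}$. Otherwise we use

$$\sum_k\sqrt{\kappa\Omega_k}\le\sum_k(\kappa+\sqrt{m_k})=\kappa\bar k+\mathcal O(\sqrt m).$$

Here $\sqrt m\le1+\Omega m$, since $\Omega\ge1$ whenever $m\ge1$. Rounding adds at most $\bar k$ calls. ∎

We add two remarks. First, if $s\ge1$, the last term of (2.4) is at most $\Omega s+s\ln(2/\Lambda)$. Geometry and confidence then contribute additively.

Second, the error analysis applies to any prox-family, with $\Omega_k=A+B\sqrt{\mu/\mathcal V_k}$, and such a family can be elementary. For example, take the $\ell_\infty$ norm and let $X$ be an $\ell_1$ ball of radius $R$ in $\mathbb R^d$. Then $\omega_p(x)=|x-p|_2^2/2$ has type $(0,R)$, whereas every function satisfying (1.3) has $1/\nu\ge d$.

## 3 Lower complexity bounds for strongly convex SCO

Fix $L,M,\sigma,\mu,\mathcal V_0,\epsilon$ and $\nu$. Let $\mathcal N$ be the minimax number of oracle calls needed for an $\epsilon$-solution under (1.2) and A1. The worst case is taken over all finite-dimensional norms and all sets $X$ admitting (1.3), with no restriction when $\nu=0$. The method may be randomized, and it knows everything except $f$ and the oracle. Theorem 3 gives $\mathcal N=\mathcal O(\mathcal T(\epsilon))$.

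Our hard instances have $\mathcal X=0$ and $p_0=0$, and their dimension is very large. They use several known devices: the quadratic chain of [14], the maximum of coordinates of [13], flat regions that hide small coordinates [17], and an oracle that reveals new coordinates only rarely [1].

The new ingredient is a norm on a tree, somewhat in the spirit of James's tree space [10]. In this norm, a chain placed along any branch is much better conditioned than it is in the Euclidean norm.

### 3.1 A norm and a family of functions on a tree

Fix an integer $n\ge4$ and a real number $D\in[1,n]$. Let $T$ be the complete $b$-ary tree with $n$ levels, where $b$ will be chosen later. A *branch* $\pi=(\pi_1,\dots,\pi_n)$ is a path from the root to a leaf. On $\mathcal E=\mathbb R^T$, define

$$\|u\|^2:=\frac{|u|_2^2}D+|u|_\infty^2+\max_\pi S_\pi(u),\qquad S_\pi(u):=\sum_{j<n}(u_{\pi_j}-u_{\pi_{j+1}})^2.\tag{3.1}$$

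Then $|u|_2^2/D\le\|u\|^2\le6|u|_2^2$. Thus $\omega=|\cdot|_2^2/(2D)$ satisfies (1.3) whenever $D\le1/(6\nu)$. Also $\|\cdot\|_*\le|\cdot|_1$.

The feasible set is the polytope

$$X:=\Big\{x\ge0:\ x_{\rm root}\le1,\ \ \sum_{v'\text{ child of }v}x_{v'}\le x_v\ \text{ for all }v\in T\Big\},$$

which has nonempty interior. The coordinates of a point of $X$ are nonincreasing along each branch and sum to at most 1 on each level. For $x,y\in X$, we therefore have $|x-y|_2^2\le2n$, $|x-y|_\infty\le1$ and $S_\pi(x-y)\le2$. Consequently,

$$\|x-y\|^2\le5n/D.\tag{3.2}$$

Let $K\ge D$. Let $\phi$ be an even $C^1$ function, piecewise $C^2$, with $\phi(0)=0$ and

$$\min\{D,1/|w|\}\le\phi''(w)\le K\quad\text{almost everywhere}.\tag{3.3}$$

Put

$$\varphi(a,a'):=\phi(a-a')+\frac{a^2+a'^2}{2D}.$$

For a small $\eta>0$, let $\chi$ and $h$ be the $C^1$ functions that vanish at 0 together with their derivatives and satisfy

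$$\chi''(t)=\eta^{-1}\mathbf 1\{\eta<t<2\eta\},\qquad h''(t)=\mathbf 1\{|t|<3\sqrt{D\eta}\}.$$

Note that $\chi=0$ on $[0,\eta]$, that $\chi'=1$ on $[2\eta,\infty)$, and that $t-2\eta\le\chi(t)\le t$ for $t\ge0$. For $1\le k\le n$, define

$$q_{\pi,k}(x):=\sum_{j<k}\chi\big(\varphi(x_{\pi_j},x_{\pi_{j+1}})\big)+\sum_{j\le k}h(x_{\pi_j})+\frac12\sum_{v\notin\{\pi_1,\dots,\pi_k\}}x_v^2,$$

and let $q_\pi:=q_{\pi,n}$.

**Lemma 4.** *For every branch $\pi$ and all $x,y\in X$,*

$$\frac1{46}\|y-x\|^2\le q_\pi(y)-q_\pi(x)-\langle\nabla q_\pi(x),y-x\rangle\le\frac{11K}2\|y-x\|^2.$$

*Proof.* The gradient of $q_\pi$ is locally Lipschitz and $X$ has nonempty interior. It therefore suffices to prove, for almost every $x\in X$ and every $u$, that $\mathcal H:=\langle\nabla^2q_\pi(x)u,u\rangle$ satisfies

$$\|u\|^2/23\le\mathcal H\le11K\|u\|^2.\tag{3.4}$$

Write $a_j=u_{\pi_j}$, $w_j=x_{\pi_j}-x_{\pi_{j+1}}$ and $c_j=\phi''(w_j)$. Then $w_j\ge0$ and $\sum_jw_j\le1$. By (3.3), $c_j\ge1$ and $1/c_j\le1/D+w_j$. On the $j$th edge of $\pi$, the second derivative of $\varphi$ in direction $u$ is

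$$E_j:=c_j(a_j-a_{j+1})^2+(a_j^2+a_{j+1}^2)/D.$$

Let $\bar E_j$ be the same expression with $K$ in place of $c_j$.

*Upper bound.* Along the whole line in direction $u$, the function $\varphi$ is nonnegative and has second derivative at most $\bar E_j$. The square of its first derivative is thus at most $2\varphi\bar E_j$. Since $\chi'\le1$ and $t\chi''(t)\le2$, the $j$th edge contributes at most $5\bar E_j$ to $\mathcal H$. Hence

$$\mathcal H\le5KS_\pi(u)+(10+D)|u|_2^2/D\le11K\|u\|^2.$$

*Lower bound.* Call edge $j$ *active* if $\varphi(x_{\pi_j},x_{\pi_{j+1}})>2\eta$. At both endpoints of an inactive edge we have $x_v^2\le4D\eta$, so $h''(x_v)=1$. Define

$$P:=\sum_{j\text{ active}}E_j,\qquad I:=\sum_{j:\ \pi_j\text{ lies on an inactive edge}}a_j^2,\qquad O:=\sum_{v\notin\pi}u_v^2.$$

All terms of $q_\pi$ are convex, so $\mathcal H\ge P+I+O$. Every vertex of $\pi$ lies on one or two edges of $\pi$, and therefore

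$$\frac1D\sum_ja_j^2\le P+I,\qquad S_\pi(u)\le P+4I.\tag{3.5}$$

Next we bound $U:=\max_j|a_j|$. On an active edge,

$$|a_j^2-a_{j+1}^2|\le2c_j(a_j-a_{j+1})^2+\frac{(a_j+a_{j+1})^2}{8c_j}\le2E_j+\frac{w_j}2U^2.$$

The same differences sum to at most $2I$ over the inactive edges. Since $n\ge D$, (3.5) also gives $\min_ja_j^2\le P+I$. Thus

$$U^2\le\min_ja_j^2+\sum_{j<n}|a_j^2-a_{j+1}^2|\le3(P+I)+\tfrac12U^2,$$

that is, $U^2\le6(P+I)$.

It follows that $|u|_2^2/D\le\mathcal H$ and $|u|_\infty^2\le6\mathcal H$. Any other branch $\pi'$ leaves $\pi$ once and never returns, so

$$S_{\pi'}(u)\le S_\pi(u)+2U^2+4O\le16\mathcal H.$$

Adding the three estimates gives $\|u\|^2\le23\mathcal H$. ∎

### 3.2 An oracle that hides the branch

Let $\gamma>0$, $J\in\{1,n\}$ and $\tau:=\sqrt{\eta/(2K)}$. The objectives are

$$f_\pi(x):=q_\pi(x)+\gamma\max_{1\le j\le J}\{-x_{\pi_j}-2(j-1)\tau\}.\tag{3.6}$$

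Subgradients of maxima are always taken at the smallest maximizing index. By Lemma 4, $f_\pi$ satisfies (1.2) with the constants

$$\mu'=\frac1{23},\qquad L'=11K,\qquad M'=\begin{cases}0,&J=1,\\2\gamma,&J=n.\end{cases}\tag{3.7}$$

Since $f_\pi(0)=0$ and $f_\pi\ge-\gamma$ on $X$, the initial gap is at most $\gamma$.

For $x\in X$, let $k(x)$ be the largest $j$ with $x_{\pi_j}>\tau$, or 1 if there is no such $j$. Define

$$R_{\pi,k}(x):=\chi\big(\varphi(x_{\pi_k},x_{\pi_{k+1}})\big)+\gamma\max_{j\le\min\{J,k+1\}}\{-x_{\pi_j}-2(j-1)\tau\},$$

where the first term is omitted for $k=n$.

Let $k=k(x)$. The coordinates $x_{\pi_j}$ with $j>k$ lie in $[0,\tau]$, where $h(t)=t^2/2$. Edges joining two such coordinates have $\varphi\le2K\tau^2=\eta$, so they contribute neither value nor gradient. No index $j>k+1$ attains the maximum in (3.6). Hence

$$f_\pi(x)=q_{\pi,k}(x)+R_{\pi,k}(x),\qquad f_\pi'(x)=\nabla q_{\pi,k}(x)+R'_{\pi,k}(x).$$

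Moreover,

$$\|R'_{\pi,k}(x)\|_*\le|R'_{\pi,k}(x)|_1\le\Gamma:=2\phi'(1)+2+\gamma.$$

Given a noise level $\sigma'\ge0$, let $\xi$ be a Bernoulli variable with mean $\rho:=\Gamma^2/(\Gamma^2+\sigma'^2)$. With $k=k(x)$, the oracle returns

$$F=q_{\pi,k}(x)+\frac\xi\rho R_{\pi,k}(x),\qquad G=\nabla q_{\pi,k}(x)+\frac\xi\rho R'_{\pi,k}(x).\tag{3.8}$$

This oracle is unbiased. It satisfies A1 at level $\sigma'$ because $\Gamma^2(1-\rho)/\rho=\sigma'^2$.

The difficulty of these instances is measured by a problem in $n$ variables. On the set $\{1\ge a_1\ge\dots\ge a_n\ge0\}$, define

$$\Phi(a):=\sum_{j<n}\varphi(a_j,a_{j+1})-\gamma a_J.$$

Let $\Phi^*$ be its minimum on this set. Let $\Phi^\circ$ be its minimum under the additional constraints $a_j=0$ for $j>n/2$, and put $\Delta:=\Phi^\circ-\Phi^*$. These quantities do not depend on $\eta$ or $b$.

**Lemma 5.** *Suppose that $\Delta>0$. One can choose $\eta$ and $b$ so that the following holds. For every randomized method that makes at most*

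$$\frac n{16}\Big(1+\frac{\sigma'^2}{\Gamma^2}\Big)\tag{3.9}$$

*calls to the oracle (3.8), there is a branch $\pi$ for which its output $\bar x\in X$ satisfies $\mathbb E[f_\pi(\bar x)-\min_Xf_\pi]>\Delta/4$.*

*Proof.* Write $x_\pi=(x_{\pi_1},\dots,x_{\pi_n})$. For every $x\in X$,

$$f_\pi(x)\ge\Phi(x_\pi)-2n\eta-2n\gamma\tau.$$

Placing a minimizer of $\Phi$ along $\pi$ and zeros elsewhere gives

$$\min_Xf_\pi\le\Phi^*+3n\sqrt{D\eta}.$$

If $k(x)\le n/2$, then $x_{\pi_j}\le\tau$ for all $j>n/2$. By uniform continuity of $\Phi$, we may therefore choose $\eta$, independently of $b$, so small that

$$k(x)\le n/2\quad\Longrightarrow\quad f_\pi(x)-\min_Xf_\pi\ge3\Delta/4.\tag{3.10}$$

Let $N=\lfloor n/(16\rho)\rfloor$ and choose $b\ge4(N+1)/\tau$. We may assume that the method makes exactly $N$ calls, and we regard its output as query $N+1$. Draw $\pi$ uniformly, and set $k_t=\min\{n,1+\xi_1+\dots+\xi_t\}$, with $k_0=1$.

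Consider an auxiliary run in which the $t$th query $\tilde x_t$ is answered by (3.8) with $k=\min\{k(\tilde x_t),k_{t-1}\}$. Coordinates are nonincreasing along $\pi$, so this value of $k$ is determined by $\tilde x_t$ and the first $k_{t-1}$ vertices of $\pi$. The answer involves one further vertex only if $\xi_t=1$. By induction, $\tilde x_t$ is a function of the random seed of the method, the variables $\xi_i$, and the first $k_{t-1}$ vertices of $\pi$.

Condition on these data. If $k_{t-1}<n$, the next vertex of $\pi$ is uniform among $b$ children, whose coordinates in $\tilde x_t$ sum to at most 1. Thus

$$\mathrm{Prob}\{k(\tilde x_t)>k_{t-1}\}\le\frac1{b\tau}.$$

With probability at least $3/4$, none of these $N+1$ events occurs. In that case the auxiliary run coincides with the true run, and $k(\bar x)\le k_N$.

Since $n\ge4$, Markov's inequality gives $\mathrm{Prob}\{k_N>n/2\}\le4N\rho/n\le1/4$. Hence (3.10) applies to $\bar x$ with probability at least $1/2$. The expected error, averaged over $\pi$, is at least $3\Delta/8$. ∎

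### 3.3 Optimality of the multi-stage algorithm

Three choices of $\phi$ now give the three terms of (1.5). Put $C_0:=3\cdot10^5$.

**Theorem 6.** *Suppose that $0\le\nu\le1/6$ and $\mathcal V_0/\epsilon\ge e^{20}$.*

*a) If $\kappa\ge C_0$, then $\mathcal N\gtrsim\min\{\kappa,\sqrt{\kappa/\nu}\}\,\ln(\mathcal V_0/\epsilon)$.*

*b) If $m\ge C_0$, then $\mathcal N\gtrsim\Omega m+\min\{\Omega,m\}\,s$.*

*c) If $\kappa\ge C_0$, then $\mathcal N\gtrsim\min\{1/\nu,\ \kappa/\ln^2\kappa\}\,s$.*

*Proof.* Rescaling the argument and the values of the objective changes $(\mu,\epsilon)$ arbitrarily while preserving $\kappa$, $m$, $s$, $\mathcal V_0/\epsilon$ and $\nu$. By Lemma 5, $\mathcal N$ therefore exceeds (3.9) whenever an instance and a number $0<\epsilon'\le\Delta/4$ satisfy

$$D\le\frac1{6\nu},\qquad\frac{L'}{\mu'}\le\kappa,\qquad\frac{M'^2}{\mu'\epsilon'}\le m,\qquad\frac\gamma{\epsilon'}\le\frac{\mathcal V_0}\epsilon,\qquad\sigma'^2=s\mu'\epsilon'.\tag{3.11}$$

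We always define $\sigma'$ by the last equation. For the constants (3.7), $L'/\mu'=253K$.

**a)** Take $J=1$, $\phi(w)=Kw^2/2$ and

$$K=\frac\kappa{253},\qquad D=\min\Big\{K,\frac1{6\nu}\Big\},\qquad\theta=\frac15\ln\frac{\mathcal V_0}\epsilon\ge4,\qquad n=\lceil\theta\sqrt{KD}\rceil.$$

Define $\vartheta>0$ by $\cosh\vartheta=1+1/(KD)$, and let $\gamma=K\sinh\vartheta\,\tanh((n-1)\vartheta)$. The stationarity equations of $\Phi$ are

$$K(a_1\cosh\vartheta-a_2)=\gamma,\qquad a_{j-1}+a_{j+1}=2a_j\cosh\vartheta\quad(1<j<n),\qquad a_{n-1}=a_n\cosh\vartheta.$$

They are solved by the feasible point

$$a_j^*=\frac{\cosh((n-j)\vartheta)}{\cosh((n-1)\vartheta)}\ge e^{-n\vartheta}.$$

We have $\vartheta\le\sqrt{2/(KD)}$, and so $n\vartheta\le\sqrt2(\theta+1)\le2\theta$. Since $\Phi(a)-\Phi^*\ge|a-a^*|_2^2/(2D)$,

$$\Delta\ge\frac n{4D}e^{-2n\vartheta}\ge\sqrt{K/D}\;e^{-4\theta}.$$

Also $\gamma\le K\sinh\vartheta\le\sqrt{3K/D}$. With $\epsilon'=\Delta/4$, this gives $\gamma/\epsilon'\le4\sqrt3\,e^{4\theta}\le e^{5\theta}=\mathcal V_0/\epsilon$. Thus (3.11) holds, and $\mathcal N>\theta\sqrt{KD}/16$.

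**b)** Put $z_0=m/(6\cdot10^4)\ge5$ and

$$D_1=\min\Big\{\frac1{6\nu},\ \max\Big\{\frac\kappa{253},\sqrt{z_0}\Big\}\Big\}.$$

Then $D_1\ge1$ and $D_1\gtrsim\Omega$. For any $D\in[1,D_1]$, take

$$n=\lceil Dz_0\rceil,\qquad z=n/D\in[z_0,2z_0],\qquad K=D,\qquad\phi(w)=Dw^2/2,\qquad J=n,\qquad\gamma=2z.$$

Here $\Phi^\circ=0$ and $\Phi(1,\dots,1)\le-z$. We may thus take $\epsilon'=z/4$, which gives $\gamma/\epsilon'=8$.

If $253D\le\kappa$, use the constants (3.7), for which $M'=4z$. Otherwise $D\le\sqrt z$. In that case, (3.2) shows that (1.2) also holds with

$$L'=0,\qquad M'=4z+\tfrac{11}2D\sqrt{5z}\le17z.$$

In both cases $M'^2/(\mu'\epsilon')\le3\cdot10^4z\le m$, so (3.11) holds.

The choice $D=D_1$ gives $\mathcal N>D_1z_0/16\gtrsim\Omega m$. For $D=\min\{D_1,z_0\}$, we have $\Gamma=2D+2+2z\le6z$ and $\sigma'^2=sz/92$. Hence

$$\mathcal N>\frac{Dz}{16}\cdot\frac{sz}{92\cdot36z^2}\gtrsim\min\{\Omega,m\}\,s.$$

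**c)** Put $\kappa_1=\kappa/26000\ge1$ and

$$D=\min\Big\{\frac1{6\nu},\ \max\Big\{1,\frac{\kappa_1}{\ln^2(e\kappa_1)}\Big\}\Big\},\qquad\ell=\ln(eD),$$

so that $D\ell^2\le\kappa_1$. Take $n=\lceil4D\ell\rceil$, $z=n/D\in[4\ell,5\ell]$, $J=1$, $\gamma=2z$ and

$$\phi''(w)=4nz\,\mathbf 1\{|w|<1/(2n)\}+\min\{D,1/|w|\}.$$

Then (3.3) holds with $K=4nz+D\le101D\ell^2$, and so $253K\le\kappa$. Integration gives $\phi'(1)=2z+\ell$, whence $\Gamma\le7z$.

The first term of $\phi''$ alone ensures that $\phi(w)-\gamma w\ge-z/(2n)$ for all $w\ge0$. If $a$ is feasible and $a_n=0$, then

$$\Phi(a)\ge\sum_{j<n}\big[\phi(a_j-a_{j+1})-\gamma(a_j-a_{j+1})\big]\ge-z/2.$$

On the other hand, $\Phi(1,\dots,1)\le-z$. Thus $\Delta\ge z/2$, and (3.11) holds with $\epsilon'=z/8$. Now $\sigma'^2=sz/184$, and

$$\mathcal N>\frac{Dz}{16}\cdot\frac{sz}{184\cdot49z^2}\gtrsim Ds\gtrsim\min\Big\{\frac1\nu,\frac\kappa{\ln^2\kappa}\Big\}s.\qquad∎$$

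Combining the three parts gives the comparison with Theorem 3.

**Corollary 7.** *Suppose that $0\le\nu\le1/6$, $\mathcal V_0/\epsilon\ge e^{20}$ and $\kappa\ge C_0$. Then*

$$\mathcal T(\epsilon)\gtrsim\mathcal N\gtrsim\min\Big\{\kappa,\sqrt{\frac\kappa\nu}\Big\}\bar k+\Omega m+\frac{\Omega s}{\ln^2\kappa}.$$

*Moreover, $\mathcal N$ is of exact order $\mathcal T(\epsilon)$ if $\sigma\le M$, or $m\ge\kappa$, or $1/\nu\le\kappa/\ln^2\kappa$.*

*Proof.* The upper bound is Theorem 3a), and the first term of the lower bound is Theorem 6a).

If $m\ge C_0$, Theorem 6b) gives the term $\Omega m$. Otherwise $\Omega\le\min\{1/\nu,2\kappa\}\le2\min\{\kappa,\sqrt{\kappa/\nu}\}$, so $\Omega m$ is dominated by the first term. This also settles the case $\sigma\le M$, in which $s\le m$.

If $m\ge\kappa$, then $\Omega\le2m$, and Theorem 6b) gives $\mathcal N\gtrsim\Omega s$. If $m<\kappa$, then $\Omega\le\min\{1/\nu,2\kappa\}$, and Theorem 6c) gives $\mathcal N\gtrsim\Omega s/\ln^2\kappa$. The same part gives $\mathcal N\gtrsim\Omega s$ when $1/\nu\le\kappa/\ln^2\kappa$. ∎

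For $\nu>1/6$, bound (1.5) is at most a constant times the Euclidean bound. For $\kappa<C_0\le m$, Theorem 6b) matches the whole second term of (1.5), and the first term is $\mathcal O(\bar k)$. The Lipschitz case is of this kind and has a particularly simple answer.

**Corollary 8.** *Consider problems with $\mathcal X=0$ in which $f$ is $\mu$-strongly convex, $\|f'(x)\|_*\le M_f$ on $X$, and A1 holds with $\sigma\le M_f$. In the worst case over norms and feasible sets, the minimax expected error after $N\ge1$ oracle calls is of exact order*

$$\frac{M_f^2}{\mu N^{2/3}}.$$

*The lower bound holds even for an exact oracle.*

*Proof.* Relation (1.2) holds with $L=0$ and $M=2M_f$, and strong convexity allows $\mathcal V_0=M_f^2/(2\mu)$. For $\epsilon<\mathcal V_0$, Theorem 3a) with $\nu=0$ gives complexity $\mathcal O((M_f^2/(\mu\epsilon))^{3/2})$. For larger $\epsilon$, the initial point suffices. This proves the upper bound.

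For the lower bound, take $n=16N$, $D=K=n^{1/3}$, $z=n^{2/3}$, $\phi(w)=Dw^2/2$, $J=n$, $\gamma=2z$ and $\sigma'=0$. As in the proof of Theorem 6b), $\Delta\ge z$. Since $\nabla q_\pi(0)=0$, relations (3.2) and (3.4) give

$$\|f_\pi'(x)\|_*\le11D\sqrt{5z}+2z\le27z,\qquad\forall x\in X.$$

By Lemma 5, every method with $N$ calls has, for some $\pi$, expected error greater than

$$\frac z4\gtrsim\frac{(27z)^2}{\mu'N^{2/3}}.$$

Rescaling completes the proof. ∎

Finally, these lower bounds are not confined to the special norm (3.1). Every finite-dimensional normed space embeds linearly into some $\ell_\infty^d$ with distortion at most 2. Transport $X$ and $f_\pi$ by such a map. Then extend the two linear functionals in (3.8) separately, by a fixed norm-preserving rule. The parameters change by absolute factors, and the answers reveal nothing further. With different absolute constants, Theorem 6 and its corollaries thus hold for the $\ell_\infty$ norm on suitable lower-dimensional polytopes.

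## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[2] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff. Uniformly convex functions on Banach spaces. *Proceedings of the American Mathematical Society*, 137:1081–1091, 2009.

[3] M. B. Cohen, A. Sidford, and K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In *ITCS*, 2021.

[4] A. d'Aspremont, C. Guzmán, and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM Journal on Optimization*, 28:2384–2405, 2018.

[5] J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Mathematical Programming*, 2024.

[6] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: shrinking procedures and optimal algorithms. *SIAM Journal on Optimization*, 23:2061–2089, 2013. Statement numbers refer to the manuscript of September 2011.

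[7] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[8] N. J. A. Harvey, C. Liaw, and S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

[9] S. Ilandarideva, A. Juditsky, G. Lan, and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.

[10] R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. *Bulletin of the American Mathematical Society*, 80:738–743, 1974.

[11] A. Juditsky and Y. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792, 2014.

[12] G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134:425–458, 2012.

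[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[15] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011. An earlier use of an abstractly chosen prox-function in general geometries; compare Lemma 1.

[16] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[18] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.
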